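# Four-point distributions determine the intermediate limit of on-off traffic, and three-point distributions need not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dombry and Kaj proved that the workload of many independent on-off sources converges to fractional Poisson motion under intermediate scaling, when the on- and off-periods have regularly varying tails of indices $1<\alpha<\beta<2$. We show that every stationary source with the same four-dimensional distributions as such an on-off source has the same limit. This follows from a fourth moment theorem: the finite-dimensional distributions of a sum of independent centered processes with negligible variances converge to those of fractional Poisson motion as soon as its joint moments up to order four do. The number four cannot be lowered. For each pair of indices and each mean load, we construct an on-off source and a mixing source with exactly the same three-dimensional distributions. The second source has periods with exponentially bounded tails, and it obeys neither the fractional Poisson limit nor the stable limit of the slow regime.

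## 1 Introduction

A standard explanation of long memory in packet traffic is that individual sources alternate between active and silent periods with heavy-tailed lengths; see Taqqu, Willinger and Sherman (1997) [15]. The fluctuations of the total workload then depend on how fast the number of sources grows with the time scale. Mikosch, Resnick, Rootzén and Stegeman (2002) [11] obtained fractional Brownian motion under fast growth and a stable Lévy motion under slow growth. At the critical rate the limit is fractional Poisson motion, also called the Telecom process. This was proved for renewal counting processes by Gaigalas and Kaj (2003) [5] and for the on-off model by Dombry and Kaj (2011) [3].

The proof in [3] compares the workload with the number of renewal cycles. Leipus, Pilipauskaitė and Surgailis (2021) [10] extended this reduction to a class of regenerative sources, and Kaj and Taqqu (2008) [7] treated Poisson session models. Each of these results assumes a specific mechanism for the source. The fast limit needs much less. For bounded sources it is a central limit theorem, governed by the covariance, and Mikosch and Samorodnitsky (2007) [12] established it for a wide range of models. The covariance does not govern the intermediate limit, since shot noise with non-rectangular pulses has other limits with the same covariance [10]. We ask whether correlations of some finite order are enough, and which order is needed.

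The answer is four. For the on-off sources of [3], the limit theorem extends to all stationary sources with the same four-dimensional distributions, without any regeneration or mixing assumption. More generally, for sums of independent centered processes with negligible variances, four joint moments suffice for finite-dimensional convergence to fractional Poisson motion.

Most of the work goes into the matching lower bound. We construct on-off sources satisfying the hypotheses of [3], together with mixing sources that have exactly the same three-dimensional distributions but obey neither the intermediate nor the slow limit theorem. The periods of the new sources have exponentially bounded tails. Thus exact knowledge of the load, spectrum and bispectrum of a source does not in general identify these limits. It does not even reveal whether the periods are heavy-tailed.

Fourth moment theorems go back to Nualart and Peccati (2005) [13]. The closest precedent is Arizmendi (2013) [1], on moment criteria for infinitely divisible random variables; see also Zheng (2026) [16] for Poisson limits on chaoses. We borrow from the scalar case the idea that a vanishing integral of $(x-x^2)^2$ confines a Lévy measure to the point $1$. Here the Lévy measure is infinite and lives on paths, and the instantaneous rate to which one would apply this idea does not exist in the limit. Processes that imitate finitely many marginals of another were constructed by Föllmer, Wu and Yor (2000) [4] for Brownian motion and by Bradley and Pruss (2009) [2] for independent sequences. Our construction is different. One ingredient, a triple of phase-coupled waves, is a standard example in bispectral analysis [9].

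Section 2 gives the model and the results we use. Section 3 states the theorems and explains the ideas. The proofs are in Sections 4 and 5.

## 2 The on-off model and background results

A *source* is a measurable, strictly stationary process $(J(t))_{t\ge0}$ with values in $\{0,1\}$. An *on-off source* $I$ is a stationary alternating renewal process whose on- and off-periods are mutually independent and satisfy
$$
\bar F_{\rm on}(x)=x^{-\alpha}L_{\rm on}(x),\qquad \bar F_{\rm off}(x)=x^{-\beta}L_{\rm off}(x),\qquad 1<\alpha<\beta<2, \tag{2.1}
$$
with $L_{\rm on},L_{\rm off}$ slowly varying. Let $\mu$ be the mean cycle length, $p=\mathbb E I(t)$ the load, and $q=1-p$. A source $J$ is a *$k$-mimic* of $I$ if
$$
(J(t_1),\dots,J(t_k))\overset{d}{=}(I(t_1),\dots,I(t_k))\qquad\text{for all }t_1,\dots,t_k\ge 0 .
$$

For independent copies $J^1,J^2,\dots$ of a source with load $p$, put
$$
X_m^J(t)=\frac1b\sum_{j=1}^m\int_0^{at}(J^j(s)-p)\,ds ,
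$$
where $a=a_m\to\infty$. The fast, intermediate and slow connection rates and their normalizations are as follows.

| Regime | Limit of $mL_{\rm on}(a)/a^{\alpha-1}$ | Normalization $b$ |
|---|---|---|
| (FCR) | $\infty$ | $(ma^{3-\alpha}L_{\rm on}(a))^{1/2}$ |
| (ICR) | $\mu\lambda\in(0,\infty)$ | $a$ |
| (SCR) | $0$ | $\inf\{x:\bar F_{\rm on}(x)\le 1/(am)\}$ |

Fractional Poisson motion with intensity $\lambda$ is
$$
Y_\lambda(t)=\int_{\mathbb R\times\mathbb R^+}\big|[y,y+u]\cap[0,t]\big|\;\widetilde{\mathcal N}(dy,du),
$$
where $\widetilde{\mathcal N}$ is a compensated Poisson measure with intensity $\lambda\alpha u^{-\alpha-1}dy\,du$.

**Theorem 2.1** (Mikosch et al. [11])**.** *Let $I$ be an on-off source. In the sense of finite-dimensional distributions, $X_m^I$ converges under (FCR) to a multiple of fractional Brownian motion of index $(3-\alpha)/2$, and under (SCR) to an $\alpha$-stable Lévy motion without negative jumps.*

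**Theorem 2.2** (Dombry–Kaj [3], Theorem 3.1 and the proof of Lemma 4.3)**.** *Let $I$ be an on-off source. Under (ICR), $X_m^I\Rightarrow qY_\lambda$ in $C[0,\infty)$. Moreover, for some $C,\delta>0$ and all large $m$,*
$$
\mathbb E X_m^I(t)^2\le Ct^{1+\delta},\qquad 0\le t\le1. \tag{2.2}
$$

We also use three classical facts. For (a) and (b) see [8, Chapter 15], and for (c) see [14, Section 2].

**Proposition 2.3.**

(a) *Suppose the row sums of a null array of independent vectors $\xi_{m,j}\in\mathbb R^d$ converge in law. Then the limit is infinitely divisible, with Gaussian covariance $\Sigma$ and Lévy measure $\nu$, say. If $h>0$ and $\nu\{|x|=h\}=0$, then $\sum_j\mathbb P(\xi_{m,j}\in\cdot)\to\nu$ weakly on $\{|x|>h\}$, and*
$$
\sum_j{\rm Cov}\big(\xi_{m,j}1_{\{|\xi_{m,j}|\le h\}}\big)\to\Sigma+\int_{|x|\le h}xx^{T}\,\nu(dx).
$$

(b) *If the sum of $m$ independent copies of $\xi_m$ converges in law, then $\xi_m\to0$ in probability.*

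(c) *An infinitely divisible process indexed by a countable set $D$ has a $\sigma$-finite Lévy measure on $\mathbb R^D\setminus\{0\}$. Away from the origin, its finite-dimensional images are the Lévy measures of the finite-dimensional distributions.*

## 3 The correlations that determine the intermediate limit

Our first result assumes neither stationarity nor identical distribution.

**Theorem 3.1.** *Fix $1<\alpha<2$ and $\lambda>0$. For each $m$, let $X_m=\sum_{j=1}^m\xi_{m,j}$, where the $\xi_{m,j}$ are independent centered processes on $[0,\infty)$ that vanish at $0$ and have finite fourth moments. Assume $\max_j\mathbb E\xi_{m,j}(t)^2\to0$ for every $t$. If*
$$
\mathbb E\prod_{i=1}^kX_m(t_i)\to\mathbb E\prod_{i=1}^kY_\lambda(t_i)\qquad\text{for }k=2,3,4\text{ and all }t_1,\dots,t_k\ge0, \tag{3.1}
$$
*then the finite-dimensional distributions of $X_m$ converge to those of $Y_\lambda$. The converse holds if, for each $t$, the $\xi_{m,j}(t)$ are bounded by a common constant.*

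**Theorem 3.2.** *Let $I$ be an on-off source satisfying (2.1), and let $J$ be any 4-mimic of $I$. Under (ICR), $X_m^J\Rightarrow qY_\lambda$ in $C[0,\infty)$.*

Our main result is that four cannot be replaced by three in either theorem.

**Theorem 3.3.** *Let $1<\alpha<\beta<2$ and $0<p<1$. There are an on-off source $I$ with load $p$ and a 3-mimic $J$ of $I$ with the following properties.*

(i) *The periods of $I$ have densities, and (2.1) holds with $L_{\rm on}$ and $L_{\rm off}$ converging to positive constants.*

(ii) *$J$ is a function of a stationary irreducible continuous-time Markov chain with countable state space, so it is mixing. For some $\eta>0$,*
$$
\mathbb P(J\text{ is constant on }[0,t])\le2e^{-\eta t},\qquad t\ge0 .
$$

(iii) *Assume (ICR) or (SCR). If the finite-dimensional distributions of $X_m^J$ converge along a subsequence, then the Lévy measure of the limit of $X_m^J(1)$ charges $(-\infty,0)$. In particular, no subsequence of $X_m^J$ converges to the limit of $X_m^I$.*

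**Remarks 3.4.** A 4-mimic need not be an alternating renewal process. Given the cycle lengths of $I$, generate the on-period of the $n$th cycle by applying its conditional quantile function to a uniform variable. Now replace these independent uniforms by $U_0+U_1n+U_2n^2+U_3n^3 \pmod 1$, with $U_0,\dots,U_3$ independent and uniform. This sequence is stationary and 4-wise independent (compare Joffe [6]), so we obtain a 4-mimic. If the periods have densities, its cycles are dependent.

Under (FCR) we have $a/b\to0$, so Lindeberg's theorem gives every 2-mimic the same Gaussian limit as $I$. Under (ICR), the sequence $X_m^J$ in Theorem 3.3 is tight by (2.2), and its limit points share the moments of $qY_\lambda$ up to order three. We do not claim that the whole sequence converges, or that every on-off source has such a 3-mimic. We also leave open whether 4-mimics retain the slow limit.

**Heuristics of the proofs.** The Lévy measure of $Y_\lambda$ is carried by paths whose derivative $f$ is the indicator of an interval. Two polynomial identities characterize such functions:
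$$
f=f^2,\qquad f(r)(1-f(s))f(u)=0\quad(r<s<u).
$$
The first is tested by a square, which has degree four. Once it holds, the second expression is nonnegative and can be tested at degree three.

For the lower bound, one might give the pulses a random height $R$ with $\mathbb ER^2=\mathbb ER^3=1$. But a source cannot exceed its peak rate, which imposes $R\le1$ and hence $R\in\{0,1\}$. Instead we surround each burst by a lull of depth $\varepsilon$. For a suitable shape of the lull, this multiplies the two-point function by $1-2(\alpha-1)\varepsilon$ and the three-point function by only $1-(\alpha-1)\varepsilon$. Making bursts more frequent restores the three-point function and leaves a deficit of order $\varepsilon$ in the spectrum. We fill this deficit with random waves, and couple their phases so as to cancel all errors of order $\varepsilon^2$ exactly.

## 4 Proof of Theorems 3.1 and 3.2

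Assume (3.1) and fix finitely many positive times, the largest being $T$. They cut $(0,T]$ into intervals, the *cells* of level $0$. The cells of level $n+1$ are the halves of those of level $n$. Let $D$ be the set of all right endpoints of cells. For $x\in\mathbb R^D$ and a cell $A=(s,t]$, write $x(A)=x(t)-x(s)$, with $x(0)=0$.

The variances of $X_m(t)$ are bounded. Hence every subsequence has a further subsequence along which $(X_m(t))_{t\in D}$ converges in law to a centered infinitely divisible process $X$. Let $G$ be its centered Gaussian part and $\nu$ its Lévy measure. The Lévy measure $\nu_0$ of $(Y_\lambda(t))_{t\in D}$ is the image of the Poisson intensity under
$$
(y,u)\mapsto\big(|[y,y+u]\cap[0,t]|\big)_{t\in D}.
$$

Let $\mathcal Q$ be the set of polynomials in finitely many coordinates whose monomials all have degree 2, 3 or 4. Write $\Phi_2$ for the quadratic part of $\Phi\in\mathcal Q$. We need two lemmas.

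**Lemma 4.1.** *For nonnegative $\Phi\in\mathcal Q$,*
$$
\mathbb E\Phi_2(G)+\int\Phi\,d\nu\le\int\Phi\,d\nu_0 . \tag{4.1}
$$
*For every $\Phi\in\mathcal Q$ of degree at most three, the two sides are equal.*

**Lemma 4.2.** *We have $G=0$. For $\nu$-almost every $x$ there is an open interval $\Gamma_x\subset[0,T]$ such that $x(t)=|\Gamma_x\cap[0,t]|$ for all $t\in D$.*

**Proof of Theorem 3.1.** The interval $\Gamma_x$ has left endpoint $\inf\{t\in D:x(t)>0\}$ and length $x(T)$, so it depends measurably on $x$. Put $K(s,s')=\nu\{x:s,s'\in\Gamma_x\}$. For $k\ge2$ and $t_1,\dots,t_k\in D$, Fubini's theorem gives
$$
\int\prod_{i=1}^kx(t_i)\,\nu(dx)=\int_0^{t_1}\!\!\cdots\!\int_0^{t_k}K(\min_i s_i,\max_i s_i)\,ds . \tag{4.2}
$$
The same formula holds for $\nu_0$, with a kernel $K_0$. For $k=2$, the left sides for $\nu$ and $\nu_0$ agree by the two lemmas. Hence $K=K_0$ almost everywhere, and the left sides agree for all $k\ge2$.

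Thus $X$ and $Y_\lambda$ have the same cumulants of every order. Their finite-dimensional Lévy measures have bounded support, so the cumulants determine the laws. This identifies every subsequential limit and proves convergence.

For the converse, suppose ${\rm Var}\,X_m(t)\to\infty$ along a subsequence. Since the summands are bounded, Lindeberg's theorem applies and contradicts tightness. So the variances are bounded. Rosenthal's inequality then bounds the sixth moments, and (3.1) follows by uniform integrability. $\square$

**Proof of Theorem 3.2.** The summands of $X_m^I(t)$ are bounded by $t$. By (2.2) and stationarity, their variances are $O(1/m)$. Theorem 2.2 and the converse part of Theorem 3.1 show that $X_m^I/q$ satisfies (3.1).

The joint moments of $X_m^J$ and $X_m^I$ coincide up to order four, so Theorem 3.1 applies to $X_m^J/q$. Finally, $X_m^J$ has continuous paths and stationary increments and satisfies (2.2). Kolmogorov's criterion gives tightness. $\square$

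**Proof of Lemma 4.1.** Let $\nu_m$ be the sum over $j$ of the laws of $\xi_{m,j}$ on $\mathbb R^D$. Cumulants are additive over independent summands, and for centered variables those of order two and three are moments. A fourth cumulant of $\xi_{m,j}$ differs from the corresponding moment by products of two covariances. The sum over $j$ of these products tends to $0$, because the variances have bounded sum and vanishing maximum. Therefore (3.1) gives
$$
\int\Phi\,d\nu_m\to\int\Phi\,d\nu_0,\qquad\Phi\in\mathcal Q. \tag{4.3}
$$

Restrict attention to the coordinates occurring in $\Phi$, with Euclidean norm $|\cdot|$. The mean of $\xi_{m,j}1_{\{|\xi_{m,j}|\le h\}}$ has norm at most $\mathbb E|\xi_{m,j}|^2/h$, so the squared norms of these means sum to $o(1)$. Also, monomials of degree three and four contribute $O(h')$ on $\{|x|\le h'\}$ as $h'\to0$, uniformly in $m$. Proposition 2.3(a) now yields, for all but countably many $h$,
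$$
\int_{|x|\le h}\Phi\,d\nu_m\to\mathbb E\Phi_2(G)+\int_{|x|\le h}\Phi\,d\nu .
$$
If $\Phi\ge0$, we get (4.1) by letting $h\to\infty$. In particular $\int|x|^4d\nu<\infty$. If $\Phi$ has degree at most three, the fourth moment bounds make the integrals of $|\Phi|$ over $\{|x|>h\}$ of order $1/h$, both for $\nu$ and uniformly for $\nu_m$. This gives equality. $\square$

**Proof of Lemma 4.2.** For $x\in\mathbb R^D$, let $f_n$ be the function equal to $x(E)/|E|$ on each cell $E$ of level $n$. For a cell $A$ of level at most $n$, set
$$
\Delta_{n,A}(x)=x(A)-\int_Af_n^2=\sum_{E\subset A}x(E)\Big(1-\frac{x(E)}{|E|}\Big),
$$
where the sum is over cells of level $n$. Then $\Delta_{n,A}^2\in\mathcal Q$, and its quadratic part is $x(A)^2$.

If $x$ comes from an interval $[y,y+u]$, only cells containing $y$ or $y+u$ contribute to the sum. Each contributes at most $u\wedge T2^{-n}$. For given $u$, the set of $y$ for which such a cell exists has measure at most $2T$. Hence (4.1) gives
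$$
\mathbb EG(A)^2+\int\Delta_{n,A}^2\,d\nu\le8T\lambda\alpha\int_0^\infty(u\wedge T2^{-n})^2u^{-\alpha-1}du=C2^{-n(2-\alpha)} .
$$
It follows that $G=0$. Summing over $n$, we see that for $\nu$-almost every $x$, $\int_Af_n^2\to x(A)$ for all cells $A$.

For such $x$, $(f_n)$ is an $L^2$-bounded martingale on $(0,T]$. Its $L^2$-limit $f$ satisfies $\int_Af=x(A)=\int_Af^2$ for every cell. So $f=f^2$ almost everywhere, and $f$ is the indicator of a set $\Gamma$.

Let $A_1,A_2,A_3$ be disjoint cells, listed from left to right. The cubic
$$
x(A_1)\big(|A_2|-x(A_2)\big)x(A_3)
$$
belongs to $\mathcal Q$ and vanishes $\nu_0$-almost everywhere. By the preceding paragraph it is nonnegative $\nu$-almost everywhere. By the equality in Lemma 4.1 it therefore vanishes $\nu$-almost everywhere, simultaneously for all such triples.

If the closure of $A_2$ lies strictly between the essential infimum and supremum of $\Gamma$, we can choose $A_1,A_3$ with $x(A_1)x(A_3)>0$. Then $x(A_2)=|A_2|$. Hence $\Gamma$ is an interval up to a null set. $\square$

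## 5 Proof of Theorem 3.3

We construct both sources in discrete time and then run them on a Poisson clock. Until $\varepsilon$ is fixed, constants $c,C>0$ depend only on $\alpha,\beta,p$. Put $\gamma=\alpha-1$.

**Correlations.** For a stationary $0$–$1$ sequence $\sigma$ with mean $p$, let
$$
C_k^\sigma(t)=\mathbb E\prod_{j=1}^k(\sigma_{t_j}-p),\qquad k=2,3 .
$$
Identities between such functions are asserted only at *distinct* integers $t_1,\dots,t_k$. Together with $p$, these values determine the three-dimensional distributions. We write $d(t)=\max_j t_j-\min_j t_j$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbb H=\{\omega\in\mathbb T^3:\omega_1+\omega_2+\omega_3=0\}$, both with Haar probability measure. Let $\mathbb H^\circ$ be the part of $\mathbb H$ where no coordinate vanishes. On $\mathbb T$, let $|\omega|$ be the distance to $0$ and put
$$
w(\omega)=|\omega|^{\alpha-2}.
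$$
This weight is integrable and bounded away from zero. For $g\in L^1(\mathbb T)$ and $B\in L^1(\mathbb H)$, set
$$
\check g(t)=\int_{\mathbb T} g(\omega)e^{-{\rm i}\omega(t_1-t_2)}d\omega,\qquad
\check B(t)=\int_{\mathbb H} B(\omega)e^{-{\rm i}\omega\cdot t}d\omega,
$$
$$
B^*(\omega)=\int_{\mathbb T}|B(\omega,\omega',-\omega-\omega')|\,d\omega' .
$$

Call $g$ *admissible* if it is real, even and continuous off $0$. Call $B$ *admissible* if:

- it is invariant under permutations of the coordinates, and $B(-\omega)=\overline{B(\omega)}$;
- it is continuous on $\mathbb H^\circ$;
- $\omega\mapsto B(\omega,\cdot,-\omega-\cdot)$ is continuous from $\mathbb T\setminus\{0\}$ to $L^1(\mathbb T)$.

In that case $B^*$ is admissible too. The symbol $\mathcal O(\delta)$ stands for a function $\check g$ with $g$ admissible and $|g|\le C\delta w$, or a function $\check B$ with $B$ admissible and $B^*\le C\delta w$.

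**Burst lengths.** Define $\pi_1=1$ and
$$
\bar\pi(d)=\prod_{j=2}^d\Big(1-\frac\alpha j\Big)\quad(d\ge1),\qquad \pi_n=\frac\alpha n\,\bar\pi(n-1)\quad(n\ge2).
$$
Then $\bar\pi(d)=\sum_{n>d}\pi_n$, the sequence $\pi_n$ decreases, and $\pi_n\sim cn^{-\alpha-1}$. Put
$$
\rho(d)=\sum_n\pi_n(n-d)_+=\sum_{j\ge d}\bar\pi(j).
$$
Summing the identity $j\bar\pi(j)-(j+1)\bar\pi(j+1)=\gamma\bar\pi(j)$ over $j\ge d$ gives
$$
d\,\bar\pi(d)=\gamma\rho(d),\qquad d\ge1. \tag{5.1}
$$
Let $e_n$ be the indicator of $\{1,\dots,n\}$. For $k=2,3$, put
$$
\rho_k(t)=\rho(d(t))=\sum_{n\ge1}\pi_n\sum_{x\in\mathbb Z}\prod_{j=1}^ke_n(x+t_j).
$$
Define $\pi'_n$ and $\rho'_k$ in the same way with $\beta$ in place of $\alpha$.

**The on-off sequence.** Suppose countably many types of block have lengths $N_i$ and weights $\kappa_i$, with $\sum_i\kappa_iN_i=1$. There is a stationary renewal partition of $\mathbb Z$ in which a block of type $i$ starts at a given site with probability $\kappa_i$. Seen from a block boundary, the types are independent with law $\kappa_i/\Lambda$, where $\Lambda=\sum_i\kappa_i$.

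For small $\theta>0$, let $\sigma$ be built in this way from the following blocks:

- $n\ge2$ ones, with weight $\theta\pi_n$;
- $n\ge2$ zeros, with weight $\theta^2\pi_n'$;
- a single one, with weight $p-\theta\sum_{n\ge2}n\pi_n$;
- a single zero, with weight $q-\theta^2\sum_{n\ge2}n\pi'_n$.

The sequence $\sigma$ has mean $p$.

**Dictionaries.** A *word* of length $N$ is a bounded random sequence $V$, vanishing outside a fixed interval of $N$ integers, with $\mathbb EV(x)=0$ for all $x$. A *dictionary* $\mathcal D$ is a countable family of words $V^i$ with lengths $N_i$ and weights $\kappa_i$. Its *mass* is $\sum_i\kappa_iN_i$, and its correlations are
$$
C_k^{\mathcal D}(t)=\sum_i\kappa_i\sum_{x\in\mathbb Z}\mathbb E\prod_{j=1}^kV^i(x+t_j).
$$

Our first dictionary consists of bursts with lulls. For $n\ge1$, define $h_n$ by
$$
h_n(x)=0\quad(1\le x\le n),\qquad h_n(x)=\frac{\pi_x}{\pi_n}\quad(x>n),\qquad h_n(n+1-x)=h_n(x).
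$$
For $0<\varepsilon<1/4$, let $h_n^\varepsilon$ equal $h_n$ on $\{n+1-\lceil n/\varepsilon\rceil,\dots,\lceil n/\varepsilon\rceil\}$ and vanish elsewhere. Put
$$
f_n=e_n-\varepsilon h_n^\varepsilon,\qquad \zeta=q(\chi-\varepsilon^2),
$$
where $\chi$ is Bernoulli with mean $\varepsilon^2$. The dictionary $\mathcal D_1$ consists of the words $\zeta f_n$, $n\ge1$, with weights $\theta(1+\gamma\varepsilon)\varepsilon^{-2}\pi_n$. The $n$th word has length at most $3n/\varepsilon$, so the mass is at most $C\theta\varepsilon^{-3}$. All entries lie in $[-q\varepsilon,q(1-\varepsilon^2)]$.

The construction rests on four lemmas. In the first we use the norm
$$
\|f\|_{(n)}=\frac1n\sum_x|f(x)|+\sum_x|f(x+1)-f(x)| .
$$

**Lemma 5.1.** *Let $k\in\{2,3\}$ and $0\le c_n\le Cn^{-\alpha-1}$. If the real sequences $u_n^j$ satisfy $\|u_n^j\|_{(n)}\le\delta_j$, then the symmetrization in $t$ of*
$$
\sum_nc_n\sum_x\prod_{j=1}^ku_n^j(x+t_j)
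$$
*is $\mathcal O(\delta_1\cdots\delta_k)$. In particular $\rho_k$ and $\rho_k'$ are $\mathcal O(1)$. Moreover, $\rho_2=\check g_0$ with $g_0$ admissible and $cw\le g_0\le Cw$.*

**Lemma 5.2.** *For small $\theta$ and $k=2,3$, we have $C_k^\sigma=\theta q^k\rho_k+\mathcal O(\theta^2)$.*

**Lemma 5.3.** *We have*
$$
C_2^{\mathcal D_1}=\theta q^2(1-\gamma\varepsilon)\rho_2+\mathcal O(\theta\varepsilon^2),\qquad C_3^{\mathcal D_1}=\theta q^3\rho_3+\mathcal O(\theta\varepsilon^2).
$$

**Lemma 5.4.** *Let $A>0$, and let $g,B$ be admissible with $\inf_{\omega\ne0}(g-B^*/A)>0$. Then there is a dictionary with correlations exactly $\check g$ and $\check B$, entries in $[-3A,3A]$, and mass at most $2A^{-2}\int g$.*

**Proof of Theorem 3.3.**

*Step 1: the discrete mimic.* Take $\theta=\varepsilon^4$ and $A=(p\wedge q)/6$. By Lemmas 5.2 and 5.3,
$$
C_2^\sigma-C_2^{\mathcal D_1}=\theta\varepsilon\gamma q^2\rho_2+\mathcal O(\theta\varepsilon^2),\qquad C_3^\sigma-C_3^{\mathcal D_1}=\mathcal O(\theta\varepsilon^2).
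$$
For small $\varepsilon$, Lemma 5.1 lets us write these differences as $\check g$ and $\check B$, with $g,B$ admissible and
$$
c\theta\varepsilon w\le g\le C\theta\varepsilon w,\qquad B^*\le C\theta\varepsilon^2w .
$$
Lemma 5.4 then applies and gives a dictionary $\mathcal D_2$ of mass at most $C\theta\varepsilon$. The union $\mathcal D_1\cup\mathcal D_2$ has the correlations of $\sigma$ and mass at most $C\varepsilon$.

Fix $\varepsilon$ so small that this mass is below $1$ and all entries lie in $[-p+\eta,q-\eta]$, where $\eta=q\varepsilon^2$. Add the zero word of length one, with the weight that brings the mass to $1$.

Form the stationary partition with these weights, and fill each block with an independent copy of its word. Call the resulting sequence $Z$. If two or three sites are not all in one block, then one of them is alone in its block. In that case the product of the values of $Z$ has conditional mean zero given the partition. Hence the moments of $Z$ of order two and three are the correlations of the dictionary.

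Given the partition and $Z$, let the $\tau_x$ be independent Bernoulli variables with means $p+Z_x\in[\eta,1-\eta]$. Then $\tau$ is stationary with mean $p$, and $C_k^\tau=C_k^\sigma$ for $k=2,3$. So $\tau$ and $\sigma$ have the same three-dimensional distributions.

*Step 2: continuous time.* Let $\Pi$ be an independent Poisson process of rate one, and put
$$
I(t)=\sigma_{\Pi(t)+1},\qquad J(t)=\tau_{\Pi(t)+1}.
$$
Both are sources. Conditioning on $\Pi$ shows that they have the same three-dimensional distributions.

The blocks of $\sigma$ become independent constant pieces of $I$. A maximal run of on-pieces or of off-pieces contains a geometric number of pieces, and successive runs are independent. Thus $I$ is a stationary alternating renewal process. A piece with $\ell$ sites lasts for a sum of $\ell$ unit exponentials. By exponential concentration, the tail of this duration is equivalent to the regularly varying tail of $\ell$. Geometric summation multiplies such a tail asymptotically by a constant. This proves (i).

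The sequence $\tau$ is a stationary concatenation of independent finite $0$–$1$ strings. The current string and the position within it form an irreducible Markov chain with countable state space, and $J$ is a function of this chain run on the clock $\Pi$. Since $\mathbb P(\tau_1=\dots=\tau_n)\le2(1-\eta)^n$,
$$
\mathbb P(J\text{ is constant on }[0,t])\le2\,\mathbb E(1-\eta)^{\Pi(t)}=2e^{-\eta t}.
$$
This proves (ii).

*Step 3: reduction of (iii) to partial sums.* Under either (ICR) or (SCR), we have $b\to\infty$, $b\le a$ for large $m$, and
$$
mab^{-\alpha}\to c'\in(0,\infty). \tag{5.2}
$$
Let $S_n=\sum_{x=1}^n(\tau_x-p)$, and let $T_n$ be the $n$th jump time of $\Pi$. Given $\tau$, the difference $\int_0^{T_n}(J-p)-S_n$ is centered with variance at most $n$. Also $\mathbb E(T_n-n)^2=n$. Hence $\int_0^t(J-p)-S_{\lfloor t\rfloor}$ is centered with variance at most $C(t+1)$. Since $ma/b^2\to0$, we may replace $X_m^J(t)$ by a sum of $m$ independent copies of $S_{\lfloor at\rfloor}/b$.

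Work along a subsequence as in (iii), and put $N=\lfloor a\rfloor$ and $\delta=q\varepsilon^3/128$. By Proposition 2.3(b), $S_{\lfloor at\rfloor}/b\to0$ in probability for every $t$. Dominated convergence over $t\in[0,1]$ gives
$$
\sum_{x=0}^{N-1}\mathbb P(|S_x|>\delta b)=o(N). \tag{5.3}
$$

*Step 4: negative jumps.* Call a block *low* if it carries a word $\zeta f_n$ with $\varepsilon b/16\le n\le\varepsilon b/8$ and the sum of $\tau_x-p$ over the block is at most $-3\delta b$. For large $m$, such a block has length at most $3b/8\le N/2$.

We have
$$
\sum_xf_n(x)\ge n-2\varepsilon\,\bar\pi(n)/\pi_n\ge n/2 .
$$
So for $n$ in the stated range, given $\zeta=-q\varepsilon^2$, the block sum has mean at most $-4\delta b$ and variance at most $b$. By Chebyshev's inequality, the probability $r$ that a low block starts at a given site is of exact order $b^{-\alpha}$. By (5.2), $rN$ is of exact order $1/m$.

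Let $M$ count the low blocks $\{x+1,\dots,y\}\subset\{1,\dots,N\}$ with $|S_x|\le\delta b$ and $|S_N-S_y|\le\delta b$. Given a block and its contents, the sequence on either side has its stationary law conditioned on a boundary at that end of the block. The conditioning event has a fixed probability $\Lambda>0$. Therefore (5.3) gives
$$
\mathbb EM\ge\frac{rN}2-\frac{2r}\Lambda\sum_{x=0}^{N-1}\mathbb P(|S_x|>\delta b)=\Big(\frac12-o(1)\Big)rN .
$$
The renewal property also gives $\mathbb E[M(M-1)]\le(rN)^2/\Lambda$. If $M\ge1$, then $S_N\le-\delta b$. Since $1_{\{M\ge1\}}\ge M-M(M-1)$, we conclude that
$$
\liminf m\,\mathbb P(S_N/b\le-\delta)>0 .
$$
By Proposition 2.3(a), the limiting Lévy measure charges $(-\infty,-\delta]$. The Lévy measures of $qY_\lambda(1)$ and of the stable limit in Theorem 2.1 are carried by $(0,\infty)$. This proves (iii). $\square$

**Proof of Lemma 5.1.** Write $\hat u(\omega)=\sum_xu(x)e^{{\rm i}\omega x}$. Before symmetrization, the function in the lemma is $\check g$ or $\check B$, where
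$$
g(\omega)=\sum_nc_n\hat u_n^1(\omega)\hat u_n^2(-\omega),\qquad B(\omega)=\sum_nc_n\prod_{j=1}^3\hat u_n^j(\omega_j).
$$
Summation by parts gives $|\hat u_n^j(\omega)|\le C\delta_j(n\wedge|\omega|^{-1})$, and hence $\int|\hat u_n^j|^2\le C\delta_j^2n$. Using the Cauchy–Schwarz inequality when $k=3$, we bound $|g(\omega)|$ or $B^*(\omega)$ by
$$
C\delta_1\cdots\delta_k\sum_nn^{-\alpha}(n\wedge|\omega|^{-1})\le C\delta_1\cdots\delta_k\,w(\omega).
$$
This holds for each ordering of the factors. The same bounds show that the series converge locally uniformly off $0$ and on $\mathbb H^\circ$, respectively. The series of sections of $B$ converges in $L^1(\mathbb T)$, locally uniformly in $\omega\ne0$. Thus the symmetrized functions are admissible.

Finally, $\|e_n\|_{(n)}=3$ and $g_0=\sum_n\pi_n|\hat e_n|^2$. The lower bound on $g_0$ follows from $|\hat e_n(\omega)|\ge2n/\pi$ for $n|\omega|\le\pi$. $\square$

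**Proof of Lemma 5.2.** Let $\ell$ be the length of a typical block and $R^0\in\{q,-p\}$ its centered value. Then $\mathbb E[R^0\ell]=0$, and $\mathbb P(\ell>j)\le C\theta j^{-\alpha}$ for $j\ge1$. Let $v_j$ be the mean of $\sigma_j-p$ given that a block starts at $0$. The renewal equation gives, for $|z|<1$,
$$
v(z):=\sum_{j\ge0}v_jz^j=\frac{\sum_{j\ge1}\mathbb E[R^0;\ell>j]\,(z^j-1)}{(1-z)\big(1+\sum_{j\ge1}\mathbb P(\ell>j)z^j\big)} .
$$
Since $|z^j-1|\le2\wedge j|1-z|$, the numerator has modulus at most $C\theta|1-z|^{\alpha-1}$. The second factor in the denominator is $1+O(\theta)$. For small $\theta$, therefore, $v$ extends continuously to the closed disc minus $\{1\}$, and
$$
|v(z)|\le C\theta|1-z|^{\alpha-2}. \tag{5.4}
$$

In the stationary sequence, let $R=\sigma_0-p$. Let $\ell_-$ and $\ell_+$ count the sites to the left and right of $0$ in its block. Then $\mathbb P(\ell_\pm\ge j)\le C\theta j^{1-\alpha}$ for $j\ge1$. So $U_\pm(z)=R\sum_{j=1}^{\ell_\pm}z^j$ satisfies
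$$
\mathbb E|U_\pm(z)|\le\mathbb E\Big[\ell_\pm\wedge\frac2{|1-z|}\Big]\le C\theta|1-z|^{\alpha-2}. \tag{5.5}
$$

Given $(R,\ell_-,\ell_+)$, the two sides are independent. By reflection symmetry, the conditional means of $\sigma_{\pm j}-p$, $j\ge1$, have generating functions $U_\pm(z)+z^{\ell_\pm+1}v(z)$. Consequently
$$
\sum_{j\ge1}C_2^\sigma(0,j)z^j=\mathbb E[RU_+(z)]+G_2(z),
$$
$$
\sum_{j,l\ge1}C_3^\sigma(-j,0,l)y^jz^l=\mathbb E[RU_-(y)U_+(z)]+G_3(y,z),
$$
where $G_2(z)=\mathbb E[Rz^{\ell_++1}]\,v(z)$ and
$$
\begin{aligned}
G_3(y,z)={}&\mathbb E[RU_-(y)z^{\ell_++1}]\,v(z)+\mathbb E[Ry^{\ell_-+1}U_+(z)]\,v(y)\\
&+\mathbb E[Ry^{\ell_-+1}z^{\ell_++1}]\,v(y)v(z).
\end{aligned}
$$
The leading terms account for the event that all sites lie in one block. They generate $\theta q^k\rho_k+\theta^2(-p)^k\rho_k'$, which is $\theta q^k\rho_k+\mathcal O(\theta^2)$ by Lemma 5.1.

Since $\mathbb ER=0$, we have $|\mathbb E[Rz^{\ell_++1}]|\le2\mathbb P(\ell_+\ge1)\le C\theta$. With (5.4) and (5.5), this gives
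$$
|G_2(z)|\le C\theta^2|1-z|^{\alpha-2},\qquad|G_3(y,z)|\le C\theta^2|1-y|^{\alpha-2}|1-z|^{\alpha-2}.
$$
Both functions are continuous up to the unit circle wherever no argument equals $1$. Because $|1-se^{{\rm i}\omega}|\ge c|\omega|$ for $0\le s\le1$, dominated convergence identifies their Taylor coefficients with the Fourier coefficients of their boundary values. The remainders in $C_2^\sigma$ and $C_3^\sigma$ are therefore $\check g$ and $\check B$, where
$$
g(\omega)=G_2(e^{{\rm i}\omega})+G_2(e^{-{\rm i}\omega}),\qquad B(\omega)=\sum_{j\ne l}G_3(e^{-{\rm i}\omega_j},e^{{\rm i}\omega_l}).
$$
The six terms of $B$ correspond to the six orderings of three distinct sites.

Clearly $g$ is admissible and $|g|\le C\theta^2w$. One of $|\omega'|$ and $|\omega+\omega'|$ is at least $|\omega|/2$, so
$$
|B(\omega,\omega',-\omega-\omega')|\le C\theta^2w(\omega)\big(w(\omega')+w(\omega+\omega')\big).
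$$
Hence $B^*\le C\theta^2w$. The right side is uniformly integrable in $\omega'$ when $\omega$ stays away from $0$, so Vitali's theorem gives continuity of the sections in $L^1$. The required symmetries hold because $G_3$ has real coefficients. Thus $B$ is admissible. $\square$

**Proof of Lemma 5.3.** Since $\pi_n$ decreases and is of order $n^{-\alpha-1}$,
$$
\|h_n\|_{(n)}\le C,\qquad\|h_n-h_n^\varepsilon\|_{(n)}\le C\varepsilon^\alpha\le C\varepsilon .
$$
Insert $f_n=e_n-\varepsilon h_n+\varepsilon(h_n-h_n^\varepsilon)$ in
$$
\Sigma_k(t)=\sum_{n\ge1}\pi_n\sum_x\prod_{j=1}^kf_n(x+t_j).
$$
By Lemma 5.1, the result is $\rho_k-\varepsilon H_k+\mathcal O(\varepsilon^2)$. Here $H_k$ is the sum of the terms with one factor $h_n$ and all other factors $e_n$.

Let $r\le s<u$. The product $\pi_ne_n(x+r)e_n(x+s)h_n(x+u)$ equals $\pi_{x+u}$ if $x+r\ge1$ and $x+s\le n<x+u$, and vanishes otherwise. Therefore
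$$
\sum_{n\ge1}\pi_n\sum_xe_n(x+r)e_n(x+s)h_n(x+u)=(u-s)\,\bar\pi(u-r). \tag{5.6}
$$
Put $d=u-r$. Taking $s=r$ and adding the reflected term gives $H_2=2d\bar\pi(d)$.

For three sites $r<s<u$, the term with $h_n$ at $u$ is $(u-s)\bar\pi(d)$. By reflection, the term with $h_n$ at $r$ is $(s-r)\bar\pi(d)$. The term with $h_n$ at $s$ vanishes, because $h_n=0$ on the support of $e_n$. Hence $H_3=d\bar\pi(d)$. By (5.1),
$$
\Sigma_2=(1-2\gamma\varepsilon)\rho_2+\mathcal O(\varepsilon^2),\qquad\Sigma_3=(1-\gamma\varepsilon)\rho_3+\mathcal O(\varepsilon^2).
$$
Finally, $C_k^{\mathcal D_1}=\theta(1+\gamma\varepsilon)\varepsilon^{-2}\,\mathbb E[\zeta^k]\,\Sigma_k$, and $\mathbb E[\zeta^k]=q^k\varepsilon^2(1+O(\varepsilon^2))$ for $k=2,3$. Since $\rho_k=\mathcal O(1)$, the lemma follows. $\square$

**Proof of Lemma 5.4.** We first realize trigonometric polynomials and then sum them.

If a word is cut from $N$ consecutive terms of a stationary sequence, its correlations at unit weight are $(N-d(t))_+$ times the moments of that sequence. To compensate for this factor, let $P$ be an admissible trigonometric polynomial on $\mathbb T$ or $\mathbb H$. For large $N$, define $P_N$ by dividing each nonzero coefficient $\check P(t)$ by $1-d(t)/N$; here $t$ ranges over all integer tuples. Then $P_N$ is admissible and $P_N\to P$ uniformly.

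*Single waves.* Let $Q$ be a strictly positive even trigonometric polynomial on $\mathbb T$. Take $N$ so large that $Q_N>0$. Choose $\omega$ with density proportional to $Q_N$ and an independent uniform phase $\Theta$. Give the word
$$
V(x)=A\cos(\omega x+\Theta),\qquad1\le x\le N,
$$
the weight $2(A^2N)^{-1}\int Q_N$. Its correlations are $\check Q$ and $0$, and its mass is $2A^{-2}\int Q$.

*Coupled waves.* Let $P\ne0$ be an admissible trigonometric polynomial on $\mathbb H$. Choose $\omega\in\mathbb H$ with density proportional to $|P_N|$, and put $\varphi=\arg P_N(\omega)$. Let $\Theta_1,\Theta_2$ be uniform phases, independent of each other and of $\omega$. Set $\Theta_3=-\varphi-\Theta_1-\Theta_2$ and
$$
V(x)=A\sum_{j=1}^3\cos(\omega_jx+\Theta_j),\qquad1\le x\le N .
$$
Given $\omega$, the three phases are uniform and pairwise independent. Thus $V$ is centered, and for sites in $\{1,\dots,N\}$,
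$$
\mathbb E[V(t_1)V(t_2)\mid\omega]=\frac{A^2}2\sum_{j=1}^3\cos\big(\omega_j(t_1-t_2)\big),
$$
$$
\mathbb E[V(t_1)V(t_2)V(t_3)\mid\omega]=\frac{A^3}4\sum_{s}\cos\Big(\sum_{j=1}^3\omega_{s(j)}t_j-\varphi\Big),
$$
where $s$ runs over the six permutations of $\{1,2,3\}$.

Give this word the weight $2(3A^3N)^{-1}\int|P_N|$. By the symmetries of $P_N$, its third correlation is exactly $\check P$. Its second correlation is $\check g_P$, where
$$
g_P=A^{-1}K_N*(P_N)^*\ge0
$$
and $K_N$ is the Fejér kernel. Its mass is $\frac23A^{-2}\int g_P$. By Fejér's theorem, taking $N$ large makes $g_P$ as close as we wish to $P^*/A$ in the uniform norm.

*Summation.* Put $2\delta=\inf_{\omega\ne0}(g-B^*/A)$. Choose continuous nonnegative functions $\chi_l$, $l\ge1$, which depend only on $\min_j|\omega_j|$, have compact support in $\mathbb H^\circ$, and sum to $1$ there. Each $\chi_lB$ is continuous on $\mathbb H$.

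By Weierstrass approximation and averaging over the symmetries, we can write $\chi_lB=\sum_{n\ge0}P_{l,n}$ with admissible trigonometric polynomials. The quantity
$$
\|P_{l,0}-\chi_lB\|_\infty+\sum_{n\ge1}\|P_{l,n}\|_\infty
$$
can be made smaller than $A\delta2^{-l-1}$. Realize each nonzero $P_{l,n}$ by coupled waves, with lengths so large that
$$
\|g_{P_{l,0}}-(\chi_lB)^*/A\|_\infty+\sum_{n\ge1}\|g_{P_{l,n}}\|_\infty\le\delta2^{-l}. \tag{5.7}
$$
The series $\sum_{l,n}P_{l,n}$ converges absolutely in $L^1(\mathbb H)$ to $B$, so these words together have third correlation $\check B$. Their second correlation is $\check g_1$, where $g_1=\sum_{l,n}g_{P_{l,n}}$.

Off $0$ we have $\sum_l(\chi_lB)^*=B^*$. So by (5.7), $g_1-B^*/A$ is continuous there and has modulus at most $\delta$. Hence $g_2=g-g_1$ is even, continuous off $0$, and at least $\delta$.

It remains to realize $g_2$ by single waves. Take even continuous functions $0\le\psi_l\uparrow1_{\mathbb T\setminus\{0\}}$, each vanishing near $0$. The functions
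$$
u_l=(1-2^{-l})\big(\delta+\psi_l(g_2-\delta)\big),\qquad l\ge1,
$$
are positive and continuous on $\mathbb T$. They increase strictly with $l$ and converge to $g_2$ off $0$. Choose even trigonometric polynomials $Q^{(l)}$ with $u_l<Q^{(l)}<u_{l+1}$. Then
$$
g_2=Q^{(1)}+\sum_{l\ge1}\big(Q^{(l+1)}-Q^{(l)}\big)
$$
off $0$, and every term is strictly positive. Realize each term by a single wave.

The resulting dictionary has correlations $\check g$ and $\check B$ and entries in $[-3A,3A]$. Its mass is
$$
\frac2{3A^2}\int g_1+\frac2{A^2}\int g_2\le\frac2{A^2}\int g .
$$
This completes the proof. $\square$
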